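# A Short Proof of the Null Limit of the Manifold Martingale Difference Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, You, Liu and Wang (2026) use the Manifold Martingale Difference Divergence (MMDD) to test whether the mean of a manifold-valued response depends on Euclidean covariates. Their main theorem gives a weighted chi-square null limit, derived from a second-order expansion and U-statistics of orders two to four. We obtain the limit, under the same second moment condition, from one first-order identity for the logarithmic map, dominated convergence and the multivariate central limit theorem. The published statement omits a centering constant and is false without it. We prove the theorem with this constant restored and with the same weights. The published limit holds unchanged for the statistic that includes the diagonal terms.

## 1. Introduction

Before regressing a response on covariates, one may ask whether the covariates affect its mean at all. The martingale difference divergence addresses this question for Euclidean data (Shao & Zhang, 2014) and for functional data (Lee et al., 2020). Zeng et al. (2026) extend it to Riemannian manifolds by using logarithms at the empirical Fréchet mean as residuals. Their Theorem 2.6 describes the null distribution of the resulting statistic.

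The difficulty is that the estimated mean enters every residual and affects the limit. Zeng et al. expand each pairwise product of residuals to second order. They treat the resulting U-statistics in three lemmas, using two Hoeffding decompositions, and then apply the limit theorem for degenerate U-statistics (Gregory, 1977). Their argument gives no bound for the sum of the Taylor remainders. We know of no other proof of the theorem.

In linear spaces, it is well known that such statistics can be treated as squared norms. This idea underlies the work of de Wet & Randles (1987) on estimated parameters. Muandet et al. (2020) embed conditional moments in a reproducing kernel Hilbert space, and Fernández & Rivera (2022) use such spaces systematically to avoid U-statistic expansions. Two recent Euclidean results are close to ours. Li et al. (2026) obtain a weighted chi-square limit for a kernel statistic with an estimated parameter, assuming two derivatives of the residual and fourth moments. Lee & Zhang (2026) express the limit of a residual martingale difference divergence as a squared Gaussian norm minus a constant, for errors independent of the covariates. On the geometric side, first-order expansion of the logarithm is the usual route to central limit theorems for Fréchet means (Bhattacharya & Patrangenaru, 2005; Kendall & Le, 2011).

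We combine these two borrowed ideas, linearizing the residuals before taking the square. This has three consequences. (1) The effect of estimating the mean is given by one exact identity and controlled by one inequality. No U-statistic theory is used. (2) Only the first derivative of the logarithm needs a bound, and the geometric assumptions supply it. (3) The limiting kernel appears as an inner product, which shows that the weights are nonnegative and summable and exposes the missing constant.

Section 2 states the theorem and compares it with the published version. Section 3 discusses its scope. Appendix A contains the proofs.

## 2. Manifold Martingale Difference Divergence

### 2.1. Preliminaries

Let $\mathcal M$ be a smooth Riemannian manifold of finite dimension $m$, or a subset of one, with Riemannian distance $d$. Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathcal M$. The Fréchet mean $\mu$ minimizes $F(\omega)=\mathbb E\,d^2(Y,\omega)$ over $\mathcal M$, and $\hat\mu$ is a measurable minimizer of $\sum_{i\le n}d^2(Y_i,\omega)$.

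The vector $\mathrm{Log}_\omega(y)$ is the initial velocity of the unique minimizing geodesic from $\omega$ to $y$, parametrized by $[0,1]$. As in Zeng et al., $\mathrm{Log}_\mu$ is taken to be well defined on $\mathcal M$. We identify $T_\mu\mathcal M$ with $\mathbb R^m$ and write

$$
\xi=\mathrm{Log}_\mu(Y),\qquad Z=(X,\xi),\qquad \hat v=\mathrm{Log}_\mu(\hat\mu),\qquad \sigma^2=\mathbb E\|\xi\|^2 .
$$

The null hypothesis, in the form of their Eq. (4), is

$$
H_0:\quad \mathbb E(\xi\mid X)=0\quad\text{a.s.}
$$

### 2.2. Test Statistic

Let $K:\mathbb R^p\to\mathbb R$ be continuous and positive semi-definite. These are the kernels with the Bochner representation used by Zeng et al. Put $k_{ij}=K(X_i-X_j)$.

**Definition 2.1.** With $H_{ij}(\omega)=k_{ij}\langle\mathrm{Log}_\omega(Y_i),\mathrm{Log}_\omega(Y_j)\rangle$, let

$$
T_n=\frac1{n-1}\sum_{i\ne j}H_{ij}(\hat\mu),\qquad V_n=\frac1n\sum_{i,j}H_{ij}(\hat\mu).
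$$

Thus $T_n=n\,\mathrm{MMDD}_n(Y|X)$ is the statistic of Zeng et al., and $V_n$ is its version with the diagonal included.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $K$, which is separable because $K$ is continuous, and let $\phi(x)=K(\cdot-x)$. For $u\in\mathbb R^m$, set $\phi(x)\otimes u=(u_1\phi(x),\dots,u_m\phi(x))\in\mathcal K^m$. Then

$$
\langle\phi(x)\otimes u,\ \phi(x')\otimes u'\rangle=K(x-x')\langle u,u'\rangle. \tag{1}
$$

For an $m\times m$ matrix $B$, we write $\phi(x)\otimes B$ for the map $u\mapsto\phi(x)\otimes Bu$. Linear maps on $\mathbb R^m$ carry the Hilbert–Schmidt norm.

### 2.3. Asymptotic Properties

The following conditions correspond to Assumptions 2.4 and 2.5 of Zeng et al.

**Assumption 2.2.** One of the following holds.

(M1) $\mathcal M$ is a complete, simply connected manifold whose sectional curvatures lie in $[-b^2,0]$ for some $b>0$.

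(M2) $\mathcal M$ is a complete, simply connected subset of a complete manifold whose sectional curvatures lie in $(0,\kappa]$, and $\operatorname{diam}\mathcal M<\pi/\sqrt\kappa$.

The convention that $\mathrm{Log}_\mu$ is well defined holds automatically under (M1), and under (M2) on round spheres. For other ambient manifolds we read it as part of (M2), since Zeng et al. take this condition to provide it.

**Assumption 2.3.** For some invertible matrix $A$,

$$
\hat v=A^{-1}\frac1n\sum_{i=1}^n\xi_i+o_p(n^{-1/2}).
$$

Zeng et al. specify $A=\nabla^2F(\mu)$. The Euclidean case shows that $\frac12\nabla^2F(\mu)$ is intended. Allowing any invertible $A$ covers both readings.

Let $B(y)$ be the Hessian of $\frac12d^2(\cdot,y)$ at $\mu$, and define

$$
D=\mathbb E[\phi(X)\otimes B(Y)],\qquad
\Psi(Z)=\phi(X)\otimes\xi-DA^{-1}\xi,\qquad
h(z,z')=\langle\Psi(z),\Psi(z')\rangle. \tag{2}
$$

Lemma A.1 shows that $D$ exists when $\sigma^2<\infty$.

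**Theorem 2.4.** *Let Assumptions 2.2 and 2.3 and $H_0$ hold, and let $\sigma^2<\infty$. Then the eigenvalues $\lambda_\nu$ of the operator $f\mapsto\mathbb E[h(\cdot,Z)f(Z)]$ on $L^2(P_Z)$ are nonnegative and summable, and*

$$
V_n\xrightarrow{d}\sum_{\nu}\lambda_\nu G_\nu^2,\qquad
T_n\xrightarrow{d}\sum_{\nu}\lambda_\nu G_\nu^2-K(0)\sigma^2,
$$

*where the $G_\nu$ are independent standard normal variables.*

The weights are those of Zeng et al. To state this precisely, let $g_{ij}$ and $\mathcal H_{ij}$ be the gradient and Hessian of $H_{ij}$ at $\mu$. The kernel in their Eq. (11) is

$$
\begin{aligned}
h^\circ(Z_1,Z_2)={}&k_{12}\langle\xi_1,\xi_2\rangle
+\langle\mathbb E(g_{13}\mid Z_1),A^{-1}\xi_2\rangle
+\langle\mathbb E(g_{23}\mid Z_2),A^{-1}\xi_1\rangle\\
&+\tfrac12\langle\mathbb E(\mathcal H_{34})A^{-1}\xi_1,A^{-1}\xi_2\rangle .
\end{aligned}\tag{3}
$$

This formula presupposes that $\mathcal H_{34}$ is integrable, which (2) does not require.

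**Proposition 2.5.** *Under the conditions of Theorem 2.4, $h^\circ=h$ almost surely whenever $h^\circ$ is defined.*

*Remark 2.6 (The constant is necessary).* Theorem 2.6 of Zeng et al. asserts that $T_n\xrightarrow{d}\sum_\nu\lambda_\nu G_\nu^2$. For a counterexample, take $\mathcal M=\mathbb R$, $X\equiv0$, $Y\sim\mathcal N(0,1)$ and a Gaussian kernel with $K(0)=1$. Then $A=B=1$ and $h^\circ=h=0$, so the asserted limit is zero. However,

$$
T_n=-\frac1{n-1}\sum_{i=1}^n(Y_i-\bar Y)^2\longrightarrow-1\quad\text{a.s.}
$$

By Theorem 2.4, the asserted limit fails whenever $K(0)\sigma^2>0$, since it has the wrong mean. The error is in the last step of their proof. The centering constant $B_1$ there includes $\mathbb E H_{11}(\mu)=K(0)\sigma^2$, although their Lemma A.1 contributes no such term.

## 3. Conclusion and Discussion

Apart from its diagonal, the MMDD statistic is the squared norm of a sum that is linear in the residuals. A first-order expansion of that sum therefore determines the null limit. The four terms of (3) are the four terms of the inner product in (2).

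We have not treated the local alternatives or the bootstrap of Zeng et al. The bootstrap needs more than a change of centering. In the example of Remark 2.6, let $e_i=Y_i-\bar Y$ and take standard normal multipliers $\eta_i$. Their bootstrap statistic is then $\{(\sum_i\eta_ie_i)^2-\sum_i\eta_i^2e_i^2\}/(n-1)$. Its conditional law converges to that of $G_1^2-1$, whereas $T_n\to-1$.

## A. Appendix

### A.1. Proof of Theorem 2.4

Let $\tau_v$ denote parallel transport from $\exp_\mu v$ back to $\mu$ along the geodesic $t\mapsto\exp_\mu(tv)$. The proof uses two short lemmas, which follow it.

*Proof.* If $K(0)=0$, then $K\equiv0$ and there is nothing to prove. Otherwise, rescale so that $K(0)=1$. Since $\mathbb E\xi=0$ and $\sigma^2<\infty$, Assumption 2.3 gives $\sqrt n\,\hat v=O_p(1)$. We may therefore take $n$ large and work on the event $\|\hat v\|\le n^{-1/4}$, whose probability tends to one.

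Parallel transport preserves inner products. Hence (1) and Lemma A.1 give $V_n=\|S_n\|^2$, where

$$
S_n=\frac1{\sqrt n}\sum_i\phi(X_i)\otimes\tau_{\hat v}\mathrm{Log}_{\hat\mu}(Y_i)
=\frac1{\sqrt n}\sum_i\phi(X_i)\otimes\xi_i-D_n(\hat v)\sqrt n\,\hat v \tag{4}
$$

and $D_n(v)=n^{-1}\sum_i\phi(X_i)\otimes B_v(Y_i)$.

Write $D_n(v)-D=\{D_n(v)-D_n(0)\}+\{D_n(0)-D\}$. Apply the triangle inequality to the first part, and the variance formula for an i.i.d. average to the second. This gives

$$
\mathbb E\sup_{\|v\|\le n^{-1/4}}\|D_n(v)-D\|
\le\mathbb E\sup_{\|v\|\le n^{-1/4}}\|B_v(Y)-B_0(Y)\|
+\left(\frac{\mathbb E\|B_0(Y)\|^2}{n}\right)^{1/2}. \tag{5}
$$

By Lemma A.1, $B_v(Y)$ is continuous in $v$ and bounded by the square-integrable variable $C(1+\|\xi\|)$. Dominated convergence shows that the right side of (5) tends to zero. Thus $D_n(\hat v)\xrightarrow{p}D$, and substituting Assumption 2.3 into (4) yields

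$$
S_n=\frac1{\sqrt n}\sum_i\Psi(Z_i)+o_p(1).
$$

The vector $\Psi(Z)$ is centered by $H_0$, and its norm is at most a constant times $\|\xi\|$. Lemma A.2 and Slutsky's lemma now give the limit of $V_n$ and the claims about $\lambda_\nu$.

Finally, removing the diagonal gives

$$
\frac{n-1}{n}\,T_n=V_n-\frac1n\sum_i d^2(\hat\mu,Y_i).
$$

Since $\big|d(\hat\mu,Y_i)-\|\xi_i\|\big|\le\|\hat v\|\xrightarrow{p}0$, the law of large numbers shows that the last average tends to $\sigma^2$ in probability. This gives the limit of $T_n$. $\square$

**Lemma A.1.** *Under Assumption 2.2, there are constants $\delta,C>0$ and matrices $B_v(y)$, jointly continuous for $\|v\|\le\delta$ and $y\in\mathcal M$, such that $B_0=B$ and*

$$
\tau_v\mathrm{Log}_{\exp_\mu v}(y)=\mathrm{Log}_\mu(y)-B_v(y)v,\qquad
\|B_v(y)\|\le C\{1+d(\mu,y)\}.
$$

*Proof.* Write $Q(\omega,y)$ for the Hessian of $\frac12d^2(\cdot,y)$ at $\omega$. We use three standard facts about complete manifolds (see J. M. Lee, 2018, Chapters 10–12).

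1. The pairs $(\omega,y)$ that are joined by a unique minimizing geodesic, and are not conjugate along it, form an open set $\mathcal O$. On $\mathcal O$, the function $d^2$ is smooth and $\nabla_\omega\frac12d^2(\omega,y)=-\mathrm{Log}_\omega(y)$.
2. If the sectional curvatures are at most $\kappa>0$, a geodesic shorter than $\pi/\sqrt\kappa$ has no conjugate points.
3. Under (M1), every pair lies in $\mathcal O$ (Cartan–Hadamard). Moreover, $I\preceq Q(\omega,y)\preceq br\coth(br)\,I$, where $r=d(\omega,y)$ and the upper bound is $I$ at $r=0$ (Hessian comparison).

Under (M1), take $\delta=1$. Fact 3 and $x\coth x\le1+x$ give $\|Q(\omega,y)\|\le C\{1+d(\mu,y)\}$ for $d(\mu,\omega)\le\delta$.

Under (M2), $\mathcal M$ is closed and bounded, hence compact. Since $\mathrm{Log}_\mu$ is well defined, Fact 2 gives $\{\mu\}\times\mathcal M\subset\mathcal O$. For some $\delta>0$, the compact set $\{\omega:d(\mu,\omega)\le\delta\}\times\mathcal M$, with $\omega$ in the ambient manifold, therefore lies in $\mathcal O$. So $Q$ is bounded on it.

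In both cases, the covariant derivative of $\omega\mapsto\mathrm{Log}_\omega(y)$ is $-Q(\omega,y)$ by Fact 1. The geodesic $\exp_\mu(tv)$ has velocity $\tau_{tv}^{-1}v$, so

$$
\frac{d}{dt}\,\tau_{tv}\mathrm{Log}_{\exp_\mu(tv)}(y)=-\tau_{tv}\,Q(\exp_\mu(tv),y)\,\tau_{tv}^{-1}v .
$$

Integrating over $[0,1]$ proves the lemma, with $B_v(y)=\int_0^1\tau_{tv}\,Q(\exp_\mu(tv),y)\,\tau_{tv}^{-1}\,dt$. $\square$

The second lemma is a classical consequence of the central limit theorem. We include the usual truncation proof.

**Lemma A.2.** *Let $\Psi(Z)$ be a centered, square-integrable random element of a separable Hilbert space. The integral operator on $L^2(P_Z)$ with kernel $\langle\Psi(z),\Psi(z')\rangle$ has nonnegative, summable eigenvalues $\lambda_\nu$, and*

$$
\Big\|\frac1{\sqrt n}\sum_i\Psi(Z_i)\Big\|^2\xrightarrow{d}\sum_\nu\lambda_\nu G_\nu^2 .
$$

*Proof.* The covariance operator of $\Psi(Z)$ is nonnegative and has finite trace $\mathbb E\|\Psi(Z)\|^2$. It therefore has an orthonormal eigenbasis $(e_\nu)$, with summable eigenvalues $\lambda_\nu\ge0$. The functions $f_\nu=\langle\Psi,e_\nu\rangle$ are centered and orthogonal in $L^2(P_Z)$, with $\mathbb Ef_\nu^2(Z)=\lambda_\nu$. By Parseval's identity,

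$$
\langle\Psi(z),\Psi(z')\rangle=\sum_\nu f_\nu(z)f_\nu(z'),\qquad
\Big\|\frac1{\sqrt n}\sum_i\Psi(Z_i)\Big\|^2=\sum_\nu\Big(\frac1{\sqrt n}\sum_i f_\nu(Z_i)\Big)^2 .
$$

The first series is a spectral decomposition of the integral operator, so its nonzero eigenvalues are the nonzero $\lambda_\nu$.

In the second series, the sum of the first $N$ terms converges in law to $\sum_{\nu\le N}\lambda_\nu G_\nu^2$ by the multivariate central limit theorem. For every $n$, the rest of the series is nonnegative with mean $\sum_{\nu>N}\lambda_\nu$, and the same is true of $\sum_{\nu>N}\lambda_\nu G_\nu^2$. The expectations of a bounded 1-Lipschitz function of the two full series thus differ by at most $2\sum_{\nu>N}\lambda_\nu+o(1)$ as $n\to\infty$. Let $N\to\infty$. $\square$

### A.2. Proof of Proposition 2.5

*Proof.* Fix $u\in\mathbb R^m$, and put $B_i=B(Y_i)$ and $\ell_i(t)=\tau_{tu}\mathrm{Log}_{\exp_\mu(tu)}(Y_i)$. This curve is smooth near zero, with $\ell_i(0)=\xi_i$ and $\ell_i'(0)=-B_iu$. Differentiating $H_{ij}(\exp_\mu(tu))=k_{ij}\langle\ell_i(t),\ell_j(t)\rangle$ at zero gives

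$$
\langle g_{13},u\rangle=-k_{13}\{\langle\xi_1,B_3u\rangle+\langle B_1u,\xi_3\rangle\},\qquad
\langle\mathcal H_{34}u,u\rangle=2k_{34}\langle B_3u,B_4u\rangle+R,
$$

where $R=k_{34}\langle\ell_3''(0),\xi_4\rangle+k_{34}\langle\xi_3,\ell_4''(0)\rangle$.

If $h^\circ$ is defined, then $R$ is integrable. To find its mean, condition on $(X_3,X_4)$ and integrate first over $Y_4$. The first summand gives zero by $H_0$. The second gives $\Lambda(\xi_3)$, where $\Lambda(w)=\mathbb E[k_{34}\langle w,\ell_4''(0)\rangle\mid X_3,X_4]$. The map $\Lambda$ is linear on the subspace of $\mathbb R^m$ where this integral converges absolutely, and Fubini's theorem places $\xi_3$ in that subspace almost surely. Integrating over $Y_3$ and using $H_0$ again gives $\mathbb ER=0$.

It now follows from (1) and $H_0$ that

$$
\langle\mathbb E(g_{13}\mid Z_1),u\rangle=-\langle\phi(X_1)\otimes\xi_1,Du\rangle,\qquad
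\langle\mathbb E(\mathcal H_{34})u,u\rangle=2\|Du\|^2 .
$$

Since $\mathcal H_{34}$ is symmetric, the second identity gives $\mathbb E\mathcal H_{34}=2D^*D$. Substituting into (3), we obtain

$$
h^\circ(Z_1,Z_2)=\big\langle\phi(X_1)\otimes\xi_1-DA^{-1}\xi_1,\ \phi(X_2)\otimes\xi_2-DA^{-1}\xi_2\big\rangle=h(Z_1,Z_2).\qquad\square
$$
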